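# Tableaux with Global Caching and the Fine-Grained Complexity of the Description Logic SHOQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a tableau procedure with global caching that decides satisfiability of SHOQ knowledge bases with numbers coded in binary. Let $N$ be the length of the input in bits, and $\sigma$ the number of its distinct subconcepts, roles and individuals. The running time is bounded by both $2^{O(\sigma^3)}N^{O(1)}$ and $2^{O(N^3/\log^2N)}$, and the space by $2^{O(N\log N)}$. Under the Exponential Time Hypothesis, no algorithm runs in time $2^{o(\sigma^3)}N^{O(1)}$. Unconditionally, the problem is complete, under polynomial-time reductions of linear size, for guessing $O(N^3/\log^2N)$ bits and checking them in time $2^{O(N\log N)}$. We obtain such a completeness result for concept satisfiability w.r.t. an RBox and a TBox in each of the sixteen logics between ALC and SHOQ. In particular, the optimal deterministic time for this problem in SH and SHQ is $2^{\Theta(N\log N)}$.

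## 1 Introduction

Description logics (DLs) describe a domain by concepts, roles and individuals, and they underlie the ontology language OWL. The logic SHOQ adds four features to the basic logic ALC: transitive roles (S), role hierarchies (H), nominals (O) and qualified number restrictions (Q). We study the time needed to decide whether a SHOQ knowledge base has a model.

The tableau algorithms of [11, 7, 14] do not attain the ExpTime bound. Nguyen and Golińska-Pilarek [16] attained it for numbers coded in unary, by combining global caching [17, 9] with integer feasibility checking. For an input of $N$ bits, their analysis gives $2^{O(N^3)}$ nodes and time $2^{O(N^5)}$. A sharper count indicated in one of their footnotes gives $2^{O(N^4)}$.

Membership in ExpTime for binary numbers is known by other methods, such as automata for more expressive logics [1, 3]. Kupke, Pattinson and Schröder [15] prove it for an extension of ALCOQ by Presburger constraints, and give a global caching algorithm for the case without nominals. However, ExpTime-completeness does not determine the polynomial in the exponent. To our knowledge, work on parameterized DL reasoning (see [5]) has not determined it either.

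We improve the theorem of [16] and prove matching hardness results. Throughout, numbers are binary and number restrictions use only simple roles. The parameter $\sigma$ counts distinct subconcepts, roles and individuals.

1. Our procedure runs in time $2^{O(\sigma^3)}N^{O(1)}$, so it is polynomial in the number of digits of the numbers. It also runs in time $2^{O(N^3/\log^2N)}$, and every graph it builds has $2^{O(N\log N)}$ nodes (Section 3.4).
2. Under the Exponential Time Hypothesis (ETH), no algorithm improves the exponent $O(\sigma^3)$ to $o(\sigma^3)$ (Theorem 4.1).
3. For each combination of S, H, O and Q, we find a class for which concept satisfiability w.r.t. an RBox and a TBox is complete under reductions of linear size (Theorem 4.2). With nominals, this covers arbitrary knowledge bases. An unconditional lower bound $2^{\Omega(N\log N)}$ follows already for SH.

A careful count for the standard approach, which eliminates transitivity and guesses a type for each nominal, also suggests a cubic exponent. The main new points are that this exponent is necessary under ETH, that few of the possible labels are ever reached, and that the remaining factor $\log N$ cannot be removed.

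Several ingredients are borrowed. Fixing the labels of nominals in advance follows Sattler and Vardi [18]. Our feasibility test combines the support bound of Eisenbrand and Shmonin [6] with halving of the right-hand side, as in Jansen and Rohwedder [13]. We count labels by a variant of latest appearance records [10]. Simulating alternating machines in modal logic goes back to Fischer and Ladner [8].

Section 2 contains preliminaries. Section 3 presents the procedure, Section 4 states the lower bounds, and Section 5 concludes. The main proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation and Semantics of SHOQ

An *RBox* $\mathcal R$ is a finite set of inclusions $r\sqsubseteq s$ and transitivity axioms $r\circ r\sqsubseteq r$. It is *mixed* if it has axioms of both kinds. We write $\sqsubseteq_{\mathcal R}$ for the reflexive-transitive closure of its inclusions. A role is *transitive* if it has a transitivity axiom. A role $s$ is *simple* if no transitive $t$ satisfies $t\sqsubseteq_{\mathcal R}s$.

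Concepts in negation normal form (NNF) are given by
$$C::=\top\mid\bot\mid A\mid\neg A\mid\{a\}\mid\neg\{a\}\mid C\sqcap C\mid C\sqcup C\mid\exists r.C\mid\forall r.C\mid{\ge}n\,s.C\mid{\le}n\,s.C,$$
where $s$ is simple. We replace ${\ge}0\,s.C$ by $\top$, and write $\overline C$ for the NNF of $\neg C$.

A *TBox* $\mathcal T$ is a finite set of concepts, and an axiom $C\sqsubseteq D$ stands for $\overline C\sqcup D$. An *ABox* $\mathcal A$ is a finite nonempty set of assertions $a:C$, $r(a,b)$ and $a\not\doteq b$. A *knowledge base* is a triple $KB=\langle\mathcal R,\mathcal T,\mathcal A\rangle$. Conversion to this form increases length by at most a constant factor.

The semantics is the usual one. In particular, $\{a\}^{\mathcal I}=\{a^{\mathcal I}\}$, and ${\ge}n\,s.C$ (resp. ${\le}n\,s.C$) holds at elements with at least (resp. at most) $n$ $s$-successors in $C^{\mathcal I}$. A *model* satisfies $\mathcal R$ and $\mathcal A$ and makes every member of $\mathcal T$ true everywhere. Different names may denote the same element.

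*Concept satisfiability* w.r.t. an RBox and a TBox is the case $\mathcal A=\{a:C\}$, where $a$ occurs nowhere else. Such a knowledge base is *plain* if it contains no nominals.

### 2.2 Measures and Complexity Classes

The *size* $N$ of $KB$ is its length in bits, with names and numbers written as binary strings. Let $\mathrm{sub}$ consist of the subconcepts $C$ of $KB$ and their complements $\overline C$, and put
$$\mathrm{cl}=\mathrm{sub}\cup\{\forall t.C\mid \forall r.C\in\mathrm{sub},\ t\text{ transitive},\ t\sqsubseteq_{\mathcal R}r\}.$$
Let $n_C=|\mathrm{sub}|$, and let $n_R$ and $n_I$ be the numbers of roles and individuals in $KB$. The *vocabulary size* is $\sigma=n_C+n_R+n_I$.

We have $n_C=O(N)$. Since distinct names have distinct codes, $n_R,n_I=O(N/\log N)$. Moreover, $|\mathrm{cl}|\le n_C(n_R+1)$, and $\mathrm{cl}=\mathrm{sub}$ unless $\mathcal R$ is mixed.

Following the guess-and-check classes of Cai and Chen [2], we say that a language $\mathsf L$ is in $\mathrm{GC}[g,f]$ if there are a constant $c$ and a deterministic Turing machine $\mathsf V$ such that, for every word $w$ of length $n$:

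- $\mathsf V$ halts within $2^{cf(n)}$ steps on $w\#y$ for all $y\in\{0,1\}^{cg(n)}$;
- $w\in\mathsf L$ iff $\mathsf V$ accepts $w\#y$ for some such $y$.

Function values are rounded up, and finitely many short inputs are disregarded. Thus $\mathrm{GC}[0,f]=\mathrm{DTIME}(2^{O(f)})$. A *linear reduction* is a polynomial-time many-one reduction whose output has length $O(n)$.

We use ETH [12] only through its consequence that 3-SAT with $n$ variables is not decidable in time $2^{o(n)}$.

### 2.3 An Integer Feasibility Problem

An instance consists of sets $V,V_1,\dots,V_m\subseteq\{0,1\}^k$, a vector $b\in\mathbb N^k$ with entries below $2^\ell$, and relations ${\bowtie_i}\in\{\le,\ge\}$. It is *feasible* if there are $x_v\in\mathbb N$ for $v\in V$, and $v_j\in V_j$, such that
$$\Big(\sum_{v\in V}x_vv+\sum_{j=1}^mv_j\Big)_i\bowtie_ib_i\qquad(1\le i\le k).$$
The set $V$ will describe unnamed successors, which can be copied. Each $V_j$ will describe the ways of using one named individual.

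**Lemma 2.1.** *Let $B=\prod_i(b_i+1)$. Feasibility is decidable in time polynomial in $2^k$, $m$, $\ell$ and $\min\{B,(k+m+1)^k\}$.*

*Proof.* Close $V$ and each $V_j$ under changing 1 to 0 in $\ge$-coordinates, and add to $V$ the unit vectors of the $\le$-coordinates. The old instance is feasible iff the new one is feasible with equality in all coordinates. Let $V^*$ be the set of finite sums of members of $V$, with repetition and including $0$.

Choose $q=O(k^2)$ such that $2^p>(p+1)^k$ for all $p>q$. Every $c\in V^*$ is a sum involving at most $q$ distinct vectors. Indeed, if $p>q$ nonzero vectors are involved, two different subsets of them have the same sum. After removing their intersection, they are disjoint and nonempty. Subtract the least multiplicity in the first subset from all its multiplicities, and add it to those of the second. Fewer vectors are then involved.

Let $U$ consist of the $u\in V^*$ with $u\le b$ and all entries at most $q$. Collecting one copy of each vector of odd multiplicity shows that a vector $c\le b$ is in $V^*$ iff $c=u+2c'$ for some $u\in U$ and $c'\in V^*$. Define
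$$F_0=\{b-v_1-\dots-v_m\mid v_j\in V_j\}\cap\mathbb N^k,\qquad F_{i+1}=\{(c-u)/2\mid c\in F_i,\ u\in U\}\cap\mathbb N^k.$$
The instance is feasible iff $F_0$ meets $V^*$, and $F_i$ meets $V^*$ iff $F_{i+1}$ does.

Put $M=\max\{m,q\}$. By induction, every $c\in F_i$ satisfies $b/2^i-M\le c\le b/2^i$ coordinatewise. Hence $F_\ell\subseteq\{0\}$, and the instance is feasible iff $F_\ell\ne\emptyset$. We compute $U$ by adding one vector at a time, and $F_0$ by treating one $V_j$ at a time. All the sets computed have at most $\min\{B,(M+1)^k\}$ elements. □

## 3 Tableaux for SHOQ

### 3.1 Data Structures and the Tableau Framework

The procedure first branches on the named individuals. For each branch it builds a graph with global caching.

An *identification* is an equivalence relation on the individuals that relates no $a,b$ with $(a\not\doteq b)\in\mathcal A$. Applying it replaces each individual by a fixed shortest name in its class. This increases none of our measures. Clearly, $KB$ is satisfiable iff some identification yields a knowledge base with a model in which distinct names denote distinct elements. The definitions below refer to the knowledge base after an identification.

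A set $X\subseteq\mathrm{cl}$ is *saturated* if:

- $\mathcal T\subseteq X$, and $X$ contains neither $\bot$ nor a pair $A,\neg A$;
- $C\sqcap D\in X$ implies $C,D\in X$;
- $C\sqcup D\in X$ implies $C\in X$ or $D\in X$.

A *base* $L$ assigns a saturated set $L(a)$ to each individual $a$. We require that $C\in L(a)$ whenever $(a:C)\in\mathcal A$, that $\neg\{a\}\notin L(a)$, and that $\{b\}\notin L(a)$ for $b\neq a$. For a plain knowledge base we also require $L(a)\subseteq\mathrm{sub}$.

The *requirements* of $X$ are its number restrictions and its existential restrictions. We read $\exists r.C$ as ${\ge}1\,r.C$, even when $r$ is not simple.

**Definition 3.1.** A *move* of a saturated set $X$ is a pair $e=\langle R,Z\rangle$. Here $R$ is a set of roles closed upwards under $\sqsubseteq_{\mathcal R}$. The set $Z$ contains exactly one of $C,\overline C$ for each requirement ${\bowtie}n\,r.C$ of $X$ with $r\in R$, and nothing else.

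The vector $\chi_e$ has one coordinate for each requirement ${\bowtie}n\,r.C$. It is 1 if $r\in R$ and $C\in Z$, and 0 otherwise. The *demand* of $e$ is
$$\begin{aligned}\mathrm{Dem}(X,e)={}&Z\cup\{C\mid\forall r.C\in X,\ r\in R\}\\&\cup\{\forall t.C\in X\mid t\in R\text{ transitive}\}\\&\cup\{\forall t.C\mid t\in R\text{ transitive},\ \forall r.C\in X\cap\mathrm{sub},\ t\sqsubseteq_{\mathcal R}r\}.\end{aligned}$$

The *tableau* $G_L$ has a *named node* with label $L(a)$ for each individual $a$. Its other nodes are *simple nodes*, which are created by the rules below. Simple nodes are globally cached: there is at most one with any given label.

### 3.2 Tableau Rules

Each node is expanded once. Let $X$ be its label. A named node is expanded by (Tr). A simple node is expanded by the first applicable rule, with any choice of concept.

- **(⊥)** If $X$ contains $\bot$, a pair $A,\neg A$, or a nominal $\{a\}$, create no successor.
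- **(⊓)** If $C\sqcap D\in X$ and $\{C,D\}\not\subseteq X$, connect the node to the simple node $X\cup\{C,D\}$.
- **(⊔)** If $C\sqcup D\in X$ and $C,D\notin X$, connect it to the simple nodes $X\cup\{C\}$ and $X\cup\{D\}$.
- **(Tr)** For each move $e$ of $X$, connect it to the simple node $\mathcal T\cup\mathrm{Dem}(X,e)$, called the *target* of $e$.

Rule (⊥) rejects nominals because simple nodes stand only for unnamed elements. Nodes expanded by (Tr) are *states*, and the others are *non-states*.

A *solution* for a state $v$ with label $X$ consists of a number $x_e\in\mathbb N$ for each move $e$ of $X$, and a move $e_b$ of $X$ for each individual $b$, such that:

1. $x_e=0$ if the target of $e$ is closed;
2. $\mathrm{Dem}(X,e_b)\subseteq L(b)$;
3. if $v$ is the named node of $a$ and $r(a,b)\in\mathcal A$, then $r$ is among the roles of $e_b$;
4. for each requirement ${\bowtie}n\,r.C$, the corresponding coordinate of $\sum_ex_e\chi_e+\sum_b\chi_{e_b}$ is $\bowtie n$.

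Initially no node is closed. After expansion, the following rule is applied exhaustively.

- **(Cl)** Close a non-state if all its successors are closed. Close a state if it has no solution.

The tableau is *open* if no named node gets closed. The procedure tries all identifications and bases, reusing space, and accepts iff some tableau is open.

### 3.3 An Illustrative Example

Let $\mathcal R=\mathcal T=\emptyset$, and let $\mathcal A$ assert for $a$ the concepts
$${\ge}1000\,r.\top,\qquad{\le}999\,r.A,\qquad\forall r.(A\sqcup\{b\}).$$
Keep $a$ and $b$ distinct, and let $L(a)$ consist of these concepts. Its nonempty moves are $e=\langle\{r\},\{\top,A\}\rangle$ and $e'=\langle\{r\},\{\top,\neg A\}\rangle$, with vectors $(1,1)$ and $(1,0)$.

Both successors of the target of $e'$ fall under (⊥), so $x_{e'}=0$. If $L(b)=\{\top,\neg A,A\sqcup\{b\},\{b\}\}$, then $x_e=999$ and $e_b=e'$, with $e_a$ empty, give a solution. With 998 in place of 999 there is no solution, because $b$ contributes only once.

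### 3.4 Properties of the Tableaux

**Lemma 3.2 (Complexity).** *An identification and a base can be described by $O(n_I(\log n_I+|\mathrm{cl}|))$ bits, and by $O(n_C)$ bits if $KB$ is plain. Each tableau can be built and evaluated in time $\sigma^{O(\sigma)}N^{O(1)}$, and hence in time $2^{O(N\log N)}$. If $\mathcal R$ is not mixed, time $2^{O(N)}$ suffices.*

**Theorem 3.3 (Soundness and Completeness).** *A SHOQ knowledge base is satisfiable iff $G_L$ is open for some identification and some base $L$.*

The proofs are in Sections A.1–A.3. Together with the estimates of Section 2.2, they give the following bounds.

**Corollary 3.4.** *With numbers coded in binary, the procedure decides satisfiability of SHOQ knowledge bases in space $2^{O(N\log N)}$ and within the time bounds below.*

| | Arbitrary RBox | RBox not mixed |
|---|---|---|
| Any $KB$, in terms of $\sigma$ | $2^{O(\sigma^3)}N^{O(1)}$ | $2^{O(\sigma^2)}N^{O(1)}$ |
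| Any $KB$, in terms of $N$ | $2^{O(N^3/\log^2N)}$ | $2^{O(N^2/\log N)}$ |
| Plain $KB$ | $2^{O(N\log N)}$ | $2^{O(N)}$ |

## 4 Lower Bounds

**Theorem 4.1.** *Assume ETH, and let numbers be coded in binary. Then knowledge base satisfiability is not decidable in time $2^{o(\sigma^3)}N^{O(1)}$ for SHOQ, nor in time $2^{o(\sigma^2)}N^{O(1)}$ for ALCOQ.*

**Theorem 4.2.** *Let $\mathcal L$ extend ALC by any subset of S, H, O and Q, with numbers coded in binary. Concept satisfiability w.r.t. an RBox and a TBox in $\mathcal L$ is complete under linear reductions for the class below. If $\mathcal L$ has O, so is knowledge base satisfiability.*

| | Without O | With O |
|---|---|---|
| Not both S and H | $\mathrm{DTIME}(2^{O(n)})$ | $\mathrm{GC}[n^2/\log n,\ n]$ |
| Both S and H | $\mathrm{DTIME}(2^{O(n\log n)})$ | $\mathrm{GC}[n^3/\log^2n,\ n\log n]$ |

The proofs, in Sections A.4–A.7, rest on three constructions.

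- Overlapping transitive subroles let a nested concept of $O(n)$ bits carry $n$ letters of $\Theta(\log n)$ bits each along a path.
- Each triple of a nominal, a transitive role and a nesting depth stores one bit that any element can read.
- A single binary number stores a large table, which a few number restrictions can query by testing divisibility.

**Corollary 4.3.** *Let numbers be coded in binary.*

1. *For some $\varepsilon>0$, concept satisfiability w.r.t. an RBox and a TBox in SH is not decidable in time $O(2^{\varepsilon N\log N})$. In particular, it has no linear reduction to the same problem in ALCHQ.*
2. *Knowledge base satisfiability in SHOQ has a linear reduction to that in SHO.*
3. *Knowledge base satisfiability in SHOQ is decidable in time $2^{o(N^3/\log^2N)}$ iff every language in $\mathrm{GC}[n^3/\log^2n,\ n\log n]$ is decidable in time $2^{o(n^3/\log^2n)}$.*

*Proof.* By the time hierarchy theorem, some language in $\mathrm{DTIME}(2^{O(n\log n)})$ is outside $\mathrm{DTIME}(2^{n\log n})$. Its linear reduction to SH gives (1). Items (2) and (3) follow directly from completeness. □

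For SHOQ, a better order of magnitude in the exponent of (1) would separate P from NP. Indeed, the problem is in $\mathrm{NTIME}(2^{O(N\log N)})$, and if P = NP this class equals $\mathrm{DTIME}(2^{O(N\log N)})$ by padding.

## 5 Conclusions

We have given a tableau procedure for SHOQ with binary numbers whose exponent, measured in the vocabulary size, is optimal under ETH. Measured in bits, the interaction of transitivity with hierarchies determines the cost of one tableau, and nominals determine how much has to be guessed. Number restrictions change neither.

Some limits remain. Optimality of the exponent $N^3/\log^2N$ is established in the sense of Corollary 4.3(3), and we do not derive it from ETH. We have not classified the logics without nominals under arbitrary ABoxes. The procedure enumerates bases eagerly, and we make no claim about its practical performance.

## References

1. P. Bonatti, C. Lutz, A. Murano, M. Vardi. The complexity of enriched μ-calculi. *Logical Methods in Computer Science* 4(3), 2008.
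2. L. Cai, J. Chen. On the amount of nondeterminism and the power of verifying. *SIAM J. Comput.* 26(3), 1997.
3. D. Calvanese, T. Eiter, M. Ortiz. Regular path queries in expressive description logics with nominals. *IJCAI*, 2009.
4. A. Chandra, D. Kozen, L. Stockmeyer. Alternation. *J. ACM* 28(1), 1981.
5. R. de Haan. A parameterized complexity view on description logic reasoning. *KR*, 2018.
6. F. Eisenbrand, G. Shmonin. Carathéodory bounds for integer cones. *Oper. Res. Lett.* 34(5), 2006.
7. J. Faddoul, V. Haarslev. Algebraic tableau reasoning for the description logic SHOQ. *J. Applied Logic* 8(4), 2010.
8. M. Fischer, R. Ladner. Propositional dynamic logic of regular programs. *J. Comput. Syst. Sci.* 18(2), 1979.
9. R. Goré, L.A. Nguyen. ExpTime tableaux for ALC using sound global caching. *J. Autom. Reasoning* 50(4), 2013.
10. Y. Gurevich, L. Harrington. Trees, automata, and games. *STOC*, 1982.
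11. I. Horrocks, U. Sattler. Ontology reasoning in the SHOQ(D) description logic. *IJCAI*, 2001.
12. R. Impagliazzo, R. Paturi. On the complexity of k-SAT. *J. Comput. Syst. Sci.* 62(2), 2001.
13. K. Jansen, L. Rohwedder. On integer programming and convolution. *ITCS*, 2019.
14. M. Kaminski, S. Schneider, G. Smolka. Terminating tableaux for graded hybrid logic with global modalities and role hierarchies. *Logical Methods in Computer Science* 7(1), 2011.
15. C. Kupke, D. Pattinson, L. Schröder. Coalgebraic reasoning with global assumptions in arithmetic modal logics. *ACM Trans. Comput. Logic* 23(2), 2022. arXiv:2009.00971.
16. L.A. Nguyen, J. Golińska-Pilarek. ExpTime tableaux with global caching for the description logic SHOQ. arXiv:1405.7221, 2014.
17. V. Pratt. A near-optimal method for reasoning about action. *J. Comput. Syst. Sci.* 20(2), 1980.
18. U. Sattler, M. Vardi. The hybrid μ-calculus. *IJCAR*, 2001.

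## A Appendix: Proofs

### A.1 Complexity

**Lemma A.1.** *If there are $\tau$ transitive roles, then $G_L$ has at most $n_I\,2^{n_C}\,\tau!\,(\tau+1)^{n_C+1}$ simple nodes.*

*Proof.* Take a path from a named node $a$ to a simple node. Let $X_0=L(a),X_1,\dots,X_{k-1}$ be the labels of the states preceding its last node, and let $X_k$ be the label of that node. Let $R_i$ be the role set of a move by which the path leaves $X_{i-1}$.

Concepts outside $\mathrm{sub}$ are introduced only by the last two parts of a demand. So a concept $\forall t.C\in\mathrm{cl}\setminus\mathrm{sub}$ is in $X_i$, for $i\geq1$, iff $t\in R_i$ and $X_{i-1}$ contains either $\forall t.C$ or some $\forall r.C\in\mathrm{sub}$ with $t\sqsubseteq_{\mathcal R}r$.

For transitive $t$, let $\alpha(t)$ be the largest $i$ with $t\notin R_i$, or 0 if there is none. For $D\in\mathrm{sub}$, let $\beta(D)$ be the largest $j<k$ with $D\in X_j$, or $-1$ if there is none. Unfolding the recurrence shows that $\forall t.C\in\mathrm{cl}\setminus\mathrm{sub}$ is in $X_k$ iff

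- $\alpha(t)=0$ and $\forall t.C\in L(a)$, or
- $\alpha(t)\le\beta(\forall r.C)$ for some $\forall r.C\in\mathrm{sub}$ with $t\sqsubseteq_{\mathcal R}r$.

Order the transitive roles by nondecreasing $\alpha$. The set $\{t\mid\alpha(t)=0\}$ and the $n_C$ sets $\{t\mid\alpha(t)\le\beta(D)\}$ are initial segments. Thus $X_k$ is determined by $a$, the set $X_k\cap\mathrm{sub}$, the order, and the lengths of these segments. □

*Proof of Lemma 3.2.* The bounds on descriptions are immediate, and validity of a description can be checked in polynomial time.

A tableau has $\sigma^{O(\sigma)}$ nodes by Lemma A.1, and a state has at most $2^{n_R+n_C}$ moves. Exhausting (Cl) takes a number of tests at most quadratic in the number of nodes.

Existence of a solution is an instance of Lemma 2.1 with $k\le n_C$, $m=n_I$ and $\ell=O(N)$. The set $V$ consists of the vectors of moves with unclosed targets. The set for an individual $b$ consists of the vectors of moves satisfying conditions 2 and 3. This gives time $\sigma^{O(\sigma)}N^{O(1)}$.

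If $\mathcal R$ is not mixed, there are at most $2^{n_C}$ simple nodes, so it suffices to show $B=2^{O(N)}$. Each requirement occurs in $KB$ or is the complement of a concept that does. An occurrence of a number restriction with $j$ digits accounts for at most two factors of $B$, each at most $2^j+1$. An occurrence of $\exists$ or $\forall$ accounts for at most one factor 2. The bound follows. □

### A.2 Soundness

Suppose $KB$ is satisfiable. Choose an identification and a model $\mathcal I$ in which the remaining names denote distinct elements. Assume first that $KB$ is not plain. Then $L(a)=\{C\in\mathrm{cl}\mid a^{\mathcal I}\in C^{\mathcal I}\}$ defines a base.

Say that $a^{\mathcal I}$ *realizes* the named node $a$, and that an unnamed element realizes each simple node whose label it satisfies. We show that no realized node gets closed. Otherwise, let $v$ be the first such node, with label $X$, and let $\delta$ realize it.

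Rule (⊥) does not apply to $v$, and (⊓) and (⊔) give a successor realized by $\delta$. So $v$ is a state.

Each element $\delta'$ determines a move $e(\delta')=\langle R,Z\rangle$ of $X$. Here $R$ consists of the roles linking $\delta$ to $\delta'$, and $Z$ consists of the relevant concepts true at $\delta'$. Since $\mathcal I$ satisfies $\mathcal R$, the element $\delta'$ satisfies $\mathrm{Dem}(X,e(\delta'))$.

Put $e_b=e(b^{\mathcal I})$. Let $x_e$ be the number of unnamed $\delta'$ with $e(\delta')=e$, truncated at the largest number in the requirements of $X$ (or at 0 if there are none). If $x_e>0$, the target of $e$ is realized, and hence not yet closed. Conditions 2 and 3 hold by construction. Truncation preserves upper bounds, and a truncated variable alone meets every lower bound to which it contributes. So $v$ has a solution, a contradiction. Hence $G_L$ is open.

If $KB$ is plain, first add a copy of $a^{\mathcal I}$ with the same concept names and successors but no predecessors, and let $a$ denote the copy. As there are no nominals, the result is a model. Take $L(a)=\{C\in\mathrm{sub}\mid a^{\mathcal I}\in C^{\mathcal I}\}$. Now $e_a$ is always $\langle\emptyset,\emptyset\rangle$, whose demand is empty, and the same argument applies. □

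### A.3 Completeness

Suppose $G_L$ is open, and fix a solution for each unclosed state. An unclosed non-state has an unclosed successor with a strictly larger label. So every unclosed simple node leads to an unclosed simple state whose label includes its own.

We build a domain in which each element $\delta$ is assigned an unclosed state, with label $X_\delta$. Start with the individuals, assigned to their named nodes. For each element $\delta$, use the solution of its state as follows.

- For each individual $b$, add an edge from $\delta$ to $b$ carrying $e_b$.
- For each move $e$, add $x_e$ fresh elements, with edges from $\delta$ carrying $e$. Assign them an unclosed simple state whose label includes that of the target of $e$.

Each ordered pair has at most one edge. An edge from $\delta$ to $\delta'$ carrying $e$ satisfies $\mathrm{Dem}(X_\delta,e)\subseteq X_{\delta'}$.

Let $E_r$ be the set of edges whose move has $r$ among its roles. Define $a^{\mathcal I}=a$, $A^{\mathcal I}=\{\delta\mid A\in X_\delta\}$ and
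$$r^{\mathcal I}=E_r\cup\bigcup\{E_t^+\mid t\text{ transitive},\ t\sqsubseteq_{\mathcal R}r\},$$
where $^+$ denotes transitive closure. Role sets are closed upwards, so all inclusions hold and $t^{\mathcal I}=E_t^+$ for transitive $t$. For simple $s$ we have $s^{\mathcal I}=E_s$.

We claim that $C\in X_\delta\cap\mathrm{sub}$ implies $\delta\in C^{\mathcal I}$. Use induction on the height of $C$, where literals have height 0, so that $C$ and $\overline C$ have equal height.

- Literals and Boolean cases follow from saturation, the definition of a base and rule (⊥).
- For $\exists r.D$ and ${\ge}n\,r.D$, condition 4 gives enough distinct successors with $D$ in their labels.
- For ${\le}n\,s.D$, at most $n$ of the $s$-edges from $\delta$ carry a move with $D\in Z$. All other $s$-successors have $\overline D$ in their labels.
- For $\forall r.D$, every $E_r$-successor has $D$ in its label. Consider an $E_t$-path from $\delta$, with $t\sqsubseteq_{\mathcal R}r$ transitive. Its first edge passes on both $D$ and $\forall t.D$, and then so does every later edge.

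Hence $\mathcal T$ and the concept assertions hold. Role assertions hold by condition 3, and inequalities by the definition of an identification. This completes the proof of Theorem 3.3. □

### A.4 Delay Machines

An *address* is a natural number $p<2^h$. An *oracle* is a triple $Y=(Y_0,Y_1,Y_2)$ of sets of addresses. There are three kinds of *instructions*:

- $\mathrm{skip}$ does nothing;
- $\mathrm{shift}_b$, for $b\in\{0,1\}$, replaces $p$ by $(2p+b)\bmod2^h$;
- $\mathrm{test}_b$, for $b\in\{0,1,2\}$, keeps $p$ and requires $p\in Y_b$.

We use one-tape alternating Turing machines (ATMs) that halt on all branches and whose transitions carry instructions. The address is initially 0, and a branch with a failed test rejects. A configuration without transitions accepts iff it is universal. Any address can be loaded by $h$ shifts.

A *delay machine* $M$ has letters $0,\dots,d-1$, a delay $K$, an initial word $z_0\dots z_{K-1}$, an address length $h$, and a finite set $Q$ of states with an initial state $q_0$. Each state $q$ has letters $\mathrm{in}(q)$ and $\mathrm{out}(q)$, an instruction $\mathrm{ins}(q)$, and a family $\mathrm{next}(q)$ of at most $|Q|$ subsets of $Q$.

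A *run on $Y$* is a possibly infinite tree whose nodes carry states and addresses, subject to the following conditions.

- **(R1)** The root has state $q_0$ and address 0. The address of a child results from its parent's address by the parent's instruction.
- **(R2)** For each $U\in\mathrm{next}(q)$, a node with state $q$ has a child with a state in $U$.
- **(R3)** All tests succeed.
- **(R4)** A node at depth $j<K$ has out-letter $z_j$. The in-letter of a node at depth $j\ge K$ is the out-letter of its ancestor at depth $j-K$.

**Lemma A.2.** *Fix an ATM. Suppose it uses at most $S\ge|w|$ cells on input $w$, and let $\ell\ge1$. In time polynomial in $S$, $h$ and $2^\ell$, one can build a delay machine that, for every $Y$, has a run on $Y$ iff the ATM accepts $w$ with oracle $Y$. It has $d,|Q|\le2^{O(\ell)}$ and $K=\lceil S/\ell\rceil+1$, and at most $|w|/\ell+3$ of its initial letters are nonzero.*

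*Proof.* The letters are an end marker $\dashv$, the blocks of $\ell$ tape symbols, and the blocks marked with a control state and a head position. The unmarked blank block is the letter 0. A configuration is a word $c_0\dots c_{K-1}$ ending in $\dashv$. Let $z$ be the initial configuration.

For each transition $\theta$ there is a function $\Phi_\theta$ with $\Phi_\theta(\cdot,\dashv,\cdot)={\dashv}$ such that, whenever $\theta$ is applicable, the next configuration has the letters $\Phi_\theta(c_{j-1},c_j,c_{j+1})$. Here $c_{-1}={\dashv}$. Let $\theta_0$ be an extra idle transition with instruction skip, whose function returns its middle argument.

States are tuples $q=\langle\theta,\lambda_-,\lambda,\lambda_+,\rho\rangle$, with $\mathrm{in}(q)=\lambda$ and $\mathrm{out}(q)=\Phi_\theta(\lambda_-,\lambda,\lambda_+)$. The component $\rho$ records the control state and scanned symbol of the latest marked out-letter, up to and including $q$. It is updated deterministically, and we omit it below. Put $q_0=\langle\theta_0,\dashv,z_0,z_1\rangle$.

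If $\lambda\ne{\dashv}$, the instruction is skip, and $\mathrm{next}(q)$ has one member: the set of all $\langle\theta,\lambda,\lambda_+,\lambda'\rangle$.

If $\lambda={\dashv}$, the instruction is that of $\theta$. For each transition $\theta'$ of the ATM applicable according to $\rho$, let $U_{\theta'}$ be the set of all $\langle\theta',\dashv,\lambda',\lambda''\rangle$. For a universal control state, $\mathrm{next}(q)$ consists of these sets. For an existential one, its only member is their union.

Follow the children supplied by (R2), and cut each branch into groups of $K$ nodes. By (R4), the first group outputs $z$, and every later group reads the output of the preceding one. Each guess $\lambda_+$ that affects an output is the in-letter of the next node, so it is correct. Hence each later group applies one transition and executes its instruction. A run therefore yields an accepting computation tree. Conversely, an accepting tree yields a run by guessing correctly. □

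### A.5 Encoding Delay Machines in ALC and SH

In all constructions, the $j$-th name of an indexed family gets a code of $O(\log(j+2))$ bits.

Concept names $H_0,\dots,H_{h-1}$ give each element an address, with $H_j$ as the bit of weight $2^j$. Let $\varphi$ be the identity, a shift or the decrement. The concept $\mathrm{Adr}(r,\varphi)$ holds at an element with address $p$ iff all its $r$-successors have address $\varphi(p)$. It is the conjunction of all $(\neg B_j\sqcup\forall r.H_j)\sqcap(B_j\sqcup\forall r.\neg H_j)$, where the Boolean concept $B_j$ computes bit $j$ of $\varphi(p)$. Its size is polynomial in $h$.

A node of a run is represented by a path of $d$ elements, called a *frame*. The element at position $k<d$ in a frame at depth $j$ has *phase* $i=\pi d+k$, where $\pi=j\bmod2$. Phases are taken modulo $2d$, and parities modulo 2. Edges leaving phase $i$ use the role $r_i$, and concept names $P_0,P_1$ mark the parity. There are two versions of the encoding.

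- **ALC version.** All $r_i$ are one role $r$, and $\Box_\pi C$ is $\forall r.\cdots\forall r.C$ with $d$ quantifiers.
- **SH version.** For each phase $i$ there is a transitive role $t_i$ with $r_i,\dots,r_{i+d-1}\sqsubseteq t_i\sqsubseteq s$, and $\Box_\pi C$ is $\forall s.(\neg P_\pi\sqcup C)$.

Put $\eta_1(\lambda)=\lambda$ and $\eta_2(\lambda)=d-1-\lambda$. The knowledge base $KB_M$ has the following axioms for all phases $i=\pi d+k$, states $q$ and $j\in\{1,2\}$. Here $D$ abbreviates the conjunction $F_i\sqcap\mathit{St}_q$ of a phase name and a state name.

- **(E1)** $D\sqsubseteq P_\pi$, and $D\sqsubseteq\neg O_\lambda$ for all letters $\lambda\ne\mathrm{out}(q)$.
- **(E2)** If $k<d-1$: $D\sqsubseteq\mathrm{Adr}(r_i,\mathrm{id})\sqcap\exists r_i.(F_{i+1}\sqcap\mathit{St}_q)$.
- **(E3)** If $k=d-1$: $D\sqsubseteq\mathrm{Adr}(r_i,\mathrm{ins}(q))$, and $D\sqsubseteq\exists r_i.(F_{i+1}\sqcap\bigsqcup_{q'\in U}\mathit{St}_{q'})$ for each $U\in\mathrm{next}(q)$.
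- **(E4)** If $\mathrm{ins}(q)=\mathrm{test}_b$: $D\sqsubseteq T_b$.
- **(E5)** If $k=\eta_j(\mathrm{out}(q))$: $D\sqsubseteq M_{j,\pi}$.
- **(E6)** $M_{j,\pi}\sqsubseteq\Box_{\pi+1}\Box_{\pi+2}\cdots\Box_{\pi+K}E_j$.
- **(E7)** If $k>\eta_j(\mathrm{in}(q))$: $D\sqsubseteq\neg E_j$.

Its only assertion is
$$a_*:F_0\sqcap\mathit{St}_{q_0}\sqcap\neg H_0\sqcap\dots\sqcap\neg H_{h-1}\sqcap I_0,$$
where $I_K=\top$ and $I_j=O_{z_j}\sqcap\Box_{j+1}I_{j+1}$ for $j<K$.

There are only four axioms (E6). So the SH version has size
$$O\Big(K+\sum_{j<K}\log(1+z_j)\Big)+\big(d\,|Q|\,(h+1)\big)^{O(1)}.\tag{1}$$
For the ALC version, the summand $K$ becomes $dK$.

**Lemma A.3.** *The following hold for both versions.*

*(a) If $KB_M$ has a model in which, for each $b$, all elements of $T_b$ have addresses in $Y_b$, then $M$ has a run on $Y$.*

*(b) If $M$ has a run on $Y$, then $KB_M$ has such a model.*

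*Proof.* (a) Starting from $a_*$, follow witnesses for (E2) and (E3), choosing a true disjunct $\mathit{St}_{q'}$ in (E3). Unravelling gives a tree of frames, each with a state and an address. It satisfies (R1)–(R3).

Suppose position $k$ of a frame of parity $\pi$ satisfies $\Box_{\pi+1}C$. Then position $k$ of each child frame satisfies $C$. Indeed, it is reached by $d$ edges with consecutive phases. In the SH version these edges all belong to one $t_i$, so the endpoint is an $s$-successor, and it satisfies $P_{\pi+1}$.

Applied to $I_0$, this observation and (E1) give the first part of (R4). For the second part, take a frame with state $q$ and a frame $K$ levels below it with state $q'$. By (E5) and (E6), position $\eta_j(\mathrm{out}(q))$ of the latter satisfies $E_j$. By (E7), $\eta_j(\mathrm{out}(q))\le\eta_j(\mathrm{in}(q'))$. The inequalities for $j=1$ and $j=2$ together give $\mathrm{out}(q)=\mathrm{in}(q')$.

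(b) Replace each node of the run by a frame. Interpret $r_i$, $F_i$, $P_\pi$, $\mathit{St}_q$ and the address bits as intended. In a frame with state $q$, let $O_{\mathrm{out}(q)}$ be the only true name $O_\lambda$, and let $E_j$ hold exactly at the positions up to $\eta_j(\mathrm{in}(q))$. Interpret $T_b$ and $M_{j,\pi}$ minimally subject to (E4) and (E5).

In the SH version, let $t_i$ be the transitive closure of $r_i\cup\dots\cup r_{i+d-1}$, and let $s$ be the union of all $t_i$. Phases increase by one modulo $2d$, so the $s$-successors of an element are exactly its descendants at distances $1,\dots,d$.

In both versions, therefore, $\Box_{\pi+1}$ at position $k$ of a frame of parity $\pi$ constrains only positions at most $k$ of child frames. So $I_0$ holds at the root by (R4). Likewise, from a frame with state $q$, axiom (E6) requires $E_j$ only at positions at most $\eta_j(\mathrm{out}(q))$ of frames $K$ levels below. It holds there by (R4). The other axioms are immediate. □

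### A.6 Memory and Divisibility

In this subsection, an *extension* of an interpretation adds fresh elements and interprets fresh names. Old roles stay unchanged, and fresh elements satisfy no old concept names except address bits. The left-hand side of every TBox axiom in Sections A.5 and A.6 requires a nominal or a concept name that is not an address bit. Hence extensions preserve the axioms already satisfied.

**Memory.** Fix $\mu$ and $\nu$. Let $J=2^\nu$ and $\gamma=\nu+2\mu$, and assume $\gamma\le h$. In an address, let $\kappa$ be the value of the lowest $\nu$ bits, $\alpha$ that of the next $\mu$ bits, and $\iota$ that of the following $\mu$ bits. The tests $[\kappa=0]$ and $[\kappa>0]$ are Boolean concepts.

Given concepts $C_\alpha$ for $\alpha<2^\mu$, let $\mathrm{Sel}_\alpha(C_\alpha)$ be the decision tree on the address bits that selects the appropriate one. Its inner nodes have the form $(\neg H_j\sqcap\cdots)\sqcup(H_j\sqcap\cdots)$, and each $C_\alpha$ is written once. Define $\mathrm{Sel}_\iota$ likewise.

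The *SHO memory* uses individuals $a_\alpha$, a role $u$, and transitive roles $u_\iota\sqsubseteq u$, for $\alpha,\iota<2^\mu$. Write $\boxdot C$ for $\forall u.(\mathit{Nm}\sqcup C)$, and let $\mathit{Bit}_1=\mathit{Bit}$ and $\mathit{Bit}_0=\neg\mathit{Bit}$. The axioms are as follows.

- **(M1)** $\{a_\alpha\}\sqsubseteq\mathit{Nm}$ for each $\alpha$; $\ \mathit{Nm}\sqsubseteq\exists u_\iota.\mathit{Cell}$ for each $\iota$; and $\mathit{Cell}\sqsubseteq\neg\mathit{Nm}\sqcap\exists u.\mathit{Cell}$.
- **(M2)** $T_b\sqsubseteq G\sqcap\boxdot^J\mathit{Bit}_b$ for $b\in\{0,1\}$.
- **(M3)** $G\sqsubseteq\neg\mathit{Nm}$, and $G\sqcap[\kappa>0]\sqsubseteq\exists u.G\sqcap\mathrm{Adr}(u,p\mapsto p-1)$.
- **(M4)** $G\sqcap[\kappa=0]\sqsubseteq\mathrm{Sel}_\iota(\exists u_\iota.\mathit{Nm})\sqcap\mathrm{Sel}_\alpha(\forall u.(\neg\mathit{Nm}\sqcup\{a_\alpha\}))$.

The *ALCO memory* has no field $\iota$ and no roles $u_\iota$, and $\gamma=\nu+\mu$. It reads $\mathit{Nm}$ as $\bot$. Its axioms (M1) are $\{a_\alpha\}\sqsubseteq\mathit{Cell}$ and $\mathit{Cell}\sqsubseteq\exists u.\mathit{Cell}$, and the right-hand side of (M4) is $\mathrm{Sel}_\alpha(\exists u.\{a_\alpha\})$.

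Both memories have vocabulary size $O(2^\nu+2^\mu)+h^{O(1)}$ and size
$$O\big(2^\nu+2^\mu(\mu+\log(h+2))\big)+h^{O(1)}.\tag{2}$$

Say that an interpretation *agrees with* $y\in\{0,1\}^{2^\gamma}$ if, for $b\in\{0,1\}$, every element of $T_b$ has an address $p$ with $y_{p\bmod2^\gamma}=b$.

**Lemma A.4.** *Every model of either memory agrees with some $y$. Every interpretation that agrees with some $y$ has an extension satisfying the memory.*

*Proof.* Consider a model of the SHO memory. For each $\alpha,\iota$, use (M1) to fix a $u_\iota$-successor $c_{\alpha,\iota,0}$ of $a_\alpha$ and an infinite $u$-path $c_{\alpha,\iota,0},c_{\alpha,\iota,1},\dots$ in $\mathit{Cell}$. Let the bit of $y$ with fields $\kappa,\alpha,\iota$ be 1 iff $c_{\alpha,\iota,J-1-\kappa}$ satisfies $\mathit{Bit}$.

Take an element $\delta$ of $T_b$ whose address has these fields. By (M2) and (M3), there is a $u$-path $\delta=g_\kappa,\dots,g_0$ in $G$ along which the lowest field counts down and the other bits stay fixed. By (M4), $a_\alpha$ is a $u_\iota$-successor of $g_0$. By transitivity, so is $c_{\alpha,\iota,0}$. Thus
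$$g_\kappa,\dots,g_0,\ c_{\alpha,\iota,0},\dots,c_{\alpha,\iota,J-1-\kappa}\tag{3}$$
is a $u$-path with exactly $J$ edges that avoids $\mathit{Nm}$. By (M2), its last element satisfies $\mathit{Bit}_b$. This proves agreement.

Conversely, suppose an interpretation agrees with $y$. Add fresh elements $a_\alpha$ forming $\mathit{Nm}$, and disjoint infinite $u$-paths $c_{\alpha,\iota,0},c_{\alpha,\iota,1},\dots$ forming $\mathit{Cell}$. Set $\mathit{Bit}$ according to $y$ as above. For each $\delta$ in $T_0$ or $T_1$, add a private $u$-path $\delta=g_\kappa,\dots,g_0$ with addresses decreasing by one. These paths form $G$.

Let $u_\iota$ consist of all pairs $(a_\alpha,c_{\alpha,\iota,0})$, together with $(g_0,a_\alpha)$ and $(g_0,c_{\alpha,\iota,0})$ for each private path with fields $\alpha,\iota$. This relation is transitive. Add its pairs to $u$. Now (M1), (M3) and (M4) hold. The only $u$-path of length $J$ from $\delta$ that avoids $\mathit{Nm}$ is (3), so (M2) holds too.

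For the ALCO memory, omit $\iota$ and take $c_{\alpha,0}=a_\alpha$. The edge from $g_0$ to $c_{\alpha,0}$ is then given directly by (M4), and both arguments apply. □

**Divisibility.** Let $h\ge2$, let $\Pi$ be a positive integer, and put $\Pi'=2^h\Pi$. Take a fresh simple role $v$, and write ${=}n\,v.C$ for ${\ge}n\,v.C\sqcap{\le}n\,v.C$. The TBox $\mathrm{Div}(\Pi)$ makes fresh names $A_j,A'_j,W_j,W'_j$, for $j<h$, pairwise disjoint. It also contains
$$T_2\sqsubseteq\mathrm{Adr}(v,\mathrm{id})\sqcap{=}\Pi\,v.\bigsqcup_{j<h}(A_j\sqcap H_j),\tag{4}$$
and the axioms $T_2\sqsubseteq{=}\Pi'\,v.C$ for each $j<h-1$ and each $C$ among
$$A_j\sqcup W_j,\qquad A'_j\sqcup W_j,\qquad A_j\sqcup A'_j\sqcup W'_j,\qquad A_{j+1}\sqcup W'_j.$$
Its vocabulary size is $h^{O(1)}$, independently of $\Pi$.

**Lemma A.5.** *In a model of $\mathrm{Div}(\Pi)$, the address of every element of $T_2$ divides $\Pi$. Every interpretation with this property has an extension satisfying $\mathrm{Div}(\Pi)$.*

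*Proof.* Fix an element of $T_2$ with address $p$, and let $\#C$ count its $v$-successors in $C$. The first two of the four constraints give $\#A'_j=\#A_j$. The last two then give $\#A_{j+1}=2\,\#A_j$. So (4) says that $p\cdot\#A_0=\Pi$.

Conversely, put $x=\Pi/p$. Give the element fresh $v$-successors with address $p$: for each $j<h$, take $2^jx$ in each of $A_j$ and $A'_j$, take $\Pi'-2^jx$ in $W_j$, and take $\Pi'-2^{j+1}x$ in $W'_j$. □

### A.7 Proofs of the Lower Bounds

*Proof of Theorem 4.1.* Let $\varphi$ be a 3-CNF formula over the variables $0,\dots,n-1$, with clauses written as ordered triples of literals. Number all $(2n)^3$ triples lexicographically. Let $p_j$ be the $j$-th prime, so that $p_j=n^{O(1)}$ for these indices. Let $\Pi$ be the product of the $p_j$ such that triple $j$ is not a clause of $\varphi$. It has $O(n^3\log n)$ digits.

Consider the following ATM, whose input is $n$ in binary. It universally selects a triple $j$, and then existentially chooses one of two actions:

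- compute $p_j$ by trial division, load it and execute $\mathrm{test}_2$;
- choose a literal of the triple, load its variable, and execute $\mathrm{test}_1$ if it is positive and $\mathrm{test}_0$ otherwise.

It accepts if the test succeeds. It uses $O(\log n)$ cells.

Take $\mu=\nu=\lceil(\log_2n)/3\rceil$, so that $2^\gamma\ge n$. Take $h=O(\log n)$ with $h\ge\gamma$ and $2^h$ above all the primes used. For $y\in\{0,1\}^{2^\gamma}$, consider the oracle
$$Y_b=\{p\mid y_{p\bmod2^\gamma}=b\}\quad(b=0,1),\qquad Y_2=\{p\mid p\text{ divides }\Pi\}.$$
The ATM accepts with this oracle iff $y_0,\dots,y_{n-1}$ satisfies $\varphi$.

Obtain $M$ from Lemma A.2 with $\ell=1$. Form the union of the ALC version of $KB_M$, the SHO memory and $\mathrm{Div}(\Pi)$. By Lemmas A.3–A.5, it is satisfiable iff $M$ has a run on one of these oracles, that is, iff $\varphi$ is satisfiable.

This SHOQ knowledge base is computable in polynomial time and has $\sigma=O(n^{1/3})$. An algorithm with time $2^{o(\sigma^3)}N^{O(1)}$ would therefore decide 3-SAT in time $2^{o(n)}$.

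For ALCOQ, use the ALCO memory with $\mu=\nu=\lceil(\log_2n)/2\rceil$, which gives $\sigma=O(n^{1/2})$. □

*Proof of Theorem 4.2.* Membership follows from Lemma 3.2 and Theorem 3.3. With nominals, guess the identification and the base. Without them the input is plain, and its $2^{O(N)}$ bases can be enumerated.

For hardness it suffices to treat ALC, SH, ALCO and SHO. Let $\mathsf L\in\mathrm{GC}[g,f]$ for the corresponding $g$ and $f$, with verifier $\mathsf V$ and constant $c$. We may assume that $\mathsf V$ has a single one-way infinite tape and finishes within $2^{c'f(n)}$ steps, for a constant $c'$. We may also assume that it then repeats its final configuration forever, with the head on a blank cell 0.

We turn $\mathsf V$ into an ATM by the construction of Chandra, Kozen and Stockmeyer [4], reading $y$ through the oracle. The ATM keeps $w$ and a claim that cell $j$ has a certain content at time $i$. A content includes the control state if the head is there. The first claim is that cell 0 shows acceptance at time $2^{c'f(n)}$.

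- If $i>0$, the ATM guesses contents of the cell and its neighbours at time $i-1$ that produce the claimed content. It verifies these claims universally.
- If $i=0$ and the cell belongs to $y$, the claimed content must be a bit $b$. The ATM loads the index of this bit and executes $\mathrm{test}_b$.
- Other claims with $i=0$ are checked directly against $w$, the separator or the blank.

Let $Y_b=\{p\mid y_p=b\}$ for $b=0,1$. By induction on $i$, a claim is accepted iff it is true of the computation on $w\#y$. The ATM uses $S=O(f(n))$ cells. It queries only the first $cg(n)$ addresses, and makes no tests if $g=0$.

If $g=0$, take $h=0$ and no memory. Otherwise take the ALCO or the SHO memory, as appropriate. Choose $2^\mu=\Theta(n/\log n)$, and choose $2^\nu=\Theta(n)$ large enough that $2^\gamma\ge cg(n)$. Put $h=\gamma=O(\log n)$. By (2), the memory has size $O(n)$.

Now apply Lemma A.2 to obtain $M$.

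- If $f(n)=n$, take $\ell=1$ and the ALC version of $KB_M$. Then $d$ and $|Q|$ are constant and $K=O(n)$, so $KB_M$ has size $O(n)$.
- If $f(n)=n\log n$, take $\ell=\max\{1,\lfloor\varepsilon\log n\rfloor\}$ and the SH version. Again $K=O(n)$. There are $O(n/\ell)$ nonzero initial letters, each of $O(\ell)$ bits. The last term of (1) is $n^{O(\varepsilon)}(\log n)^{O(1)}$, which is $O(n)$ for a sufficiently small constant $\varepsilon>0$. So $KB_M$ has size $O(n)$.

The union of $KB_M$ and the memory, if any, is computable in polynomial time and lies in the required logic. Its only assertion concerns $a_*$, which occurs nowhere else. By Lemmas A.2–A.4, it is satisfiable iff $\mathsf V$ accepts $w\#y$ for some $y$ of length $cg(n)$, that is, iff $w\in\mathsf L$. □
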